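# Making Linear Programs Symmetric: Problems Closed under Blow-ups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems whose solutions are closed under deleting nodes and replacing nodes by twins, such as cuts, colorings, orderings and constraint satisfaction over arbitrary domains. We assume at most $2^{\mathrm{poly}(n)}$ solutions on $n$ nodes. From any LP relaxation with $s$ inequalities on $N=\mathrm{poly}(n)$ nodes we obtain a symmetric relaxation with $\mathrm{poly}(n)\,s^2$ inequalities on $n$ nodes. It implies, with no error, every inequality all of whose copies the original LP implies. The same holds for programs over products of low-dimensional cones. For semidefinite programs and bounded solutions it holds up to an additive error $\delta$, at the cost of a further factor $\delta^{-1/2}$.

## 1. INTRODUCTION

Yannakakis [Y] proved that a linear program for the matching polytope or the Traveling Salesman (TSP) polytope has exponential size if it is *symmetric*, that is, if every relabelling of the nodes extends to its auxiliary variables. He expected that little could be gained by breaking the symmetry, and pointed out that this needed a proof.

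The two lower bounds have since been proved without the assumption [FMPTW, R], by arguments tailored to particular slack matrices. The general expectation turned out to be false. For fixed $\ell$, the matchings with $\ell$ edges have an LP of size $O(n^2\log n)$, while symmetric LP's need size $n^{\Omega(\ell)}$ [KPT]. It remains to understand for which problems symmetry is harmless.

The main positive evidence comes from constraint satisfaction. Chan, Lee, Raghavendra and Steurer [CLRS] and Kothari, Meka and Raghavendra [KMR] showed that small LP's approximate Boolean constraint problems essentially no better than the Sherali–Adams hierarchy, which is symmetric. Related results for semidefinite programs appear in [LRS, KL], and further lower bounds in [PP].

These comparisons have two limitations. First, the domain is fixed, so that one standard hierarchy is available as the symmetric competitor. A class of graphs or orders can have exponentially many isomorphism types, and then there is no evident competitor. Second, beyond polynomial size the comparisons lose an additive term. This loses all information about an inequality that holds with a tiny margin, such as an inequality certifying that an instance is infeasible.

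We remove both limitations. Let the solutions of a problem be closed under *blow-ups*, in which each node is replaced by any number of copies. We show that any LP relaxation on $N=(2n)^{65}$ nodes yields a symmetric relaxation on $n$ nodes that retains every inequality implied in all placements of $n$ nodes among the $N$. If there are at most $2^{\mathrm{poly}(n)}$ solutions, the number of inequalities is at most squared, up to a factor polynomial in $n$. The coefficients may be arbitrary reals. So for such problems, any guarantee that is preserved under adding and renaming nodes is achievable in polynomial size if and only if it is achievable symmetrically in polynomial size.

Section 2 gives the definitions. Section 3 proves the theorem, allowing also nonlinear constraints of low dimension. Section 4 treats semidefinite programs of any order, where we obtain only a version with a small additive error. Section 5 gives two consequences. Over a finite domain, the comparison with Sherali–Adams holds with no loss. Also, although tours are not closed under blow-ups, a reduction lets us remove the symmetry assumption from Yannakakis's theorem on non-Hamiltonian supports, with a weaker exponential bound.

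## 2. PRELIMINARIES

**Arrays.** An *array* on $[n]$ is a function $x:[n]^a\to\mathbb R^e$, for fixed $a$ and $e$. Graphs and relational structures are arrays with 0–1 entries. If $x$ is an array on $[N]$ and $\psi:[n]\to[N]$, then $x\circ\psi$ is the array $(u_1,\dots,u_a)\mapsto x(\psi u_1,\dots,\psi u_a)$.

Let $X$ be an array on $[n]$ and let $\sigma:[N]\to[n]$. An array $Y$ on $[N]$ is a *$\sigma$-blow-up* of $X$ if it agrees with $X\circ\sigma$ on every tuple whose distinct nodes have distinct images under $\sigma$. The relations among copies of the same node are left free. A set $Q$ of arrays on $[N]$ *covers* a set $\mathcal S$ of arrays on $[n]$ if it contains a $\sigma$-blow-up of $X$ for every $X\in\mathcal S$ and every $\sigma$. A family $(\mathcal S_n)$ is *closed under blow-ups* if $\mathcal S_N$ covers $\mathcal S_n$ whenever $N\ge n$.

EXAMPLES. Every hereditary class of graphs in which each node can be given a twin, adjacent or not, is closed under blow-ups. This includes cuts, clique partitions, and $k$-colorable, triangle-free, chordal and perfect graphs. Acyclic digraphs and linear orders are closed as well. So are the arrays $H\circ\sigma$, where $H$ is a fixed relational structure on any domain and $\sigma$ ranges over the assignments of domain elements to the nodes. Matchings, trees and tours are not closed.

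**Programs.** A *program* consists of convex cones $K_0=\mathbb R_+,K_1,\dots,K_s$ and a linear space $L$ of vectors $(x,y_0,\dots,y_s)$, where $x$ is an array. Its *projection* is
$$Q=\{x:\ (x,y)\in L\text{ for some }y\text{ with }y_0=1\text{ and }y_i\in K_i\text{ for all }i\}.$$
We call $y_1,\dots,y_s$ its *blocks*. Additional unconstrained variables can be eliminated by projecting $L$.

An LP with $s$ inequalities is a program with $s$ blocks of dimension 1. Second-order cone programs can be written with blocks of dimension at most 3. A semidefinite program (SDP) of order $s$ has one block, a positive semidefinite (psd) matrix of order $s$. We do not count the bits of the coefficients. As in [Y], a program is *symmetric* if every permutation of the nodes extends to a permutation of the variables that preserves the feasible set.

For a set $Q$ of arrays on $[N]$, let $Q^{[n]}$ be the closed convex hull of the arrays $x\circ\psi$ with $x\in Q$ and $\psi:[n]\to[N]$ injective. An affine inequality $f\ge0$ holds on $Q^{[n]}$ exactly when all its copies $f(x\circ\psi)\ge0$ hold on $Q$.

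**A product space.** Let $n\ge2$ and $m\ge(2n)^{64}$. Let $\Sigma$ be a vector space over $\mathbb F_2$ with $q$ elements, $n\le q<2n$, and regard $[n]$ as a subset of $\Sigma$. We use without comment that
$$nq\le m^{1/32},\qquad n^2+1\le m^{1/32},\qquad \ln m\le4m^{1/4}.$$

The elements of $[n]\times[m]$ are *sites*, arranged in $n$ rows. Give $\Omega=\Sigma^{[n]\times[m]}$ the uniform measure. A *pointer* $\varphi\in[m]^n$ selects one site in each row, and $\sigma_\varphi\in\Sigma^n$ lists the values of $\sigma\in\Omega$ at these sites.

On any power of $\Sigma$ we write $\chi_\gamma(\sigma)=(-1)^{\langle\gamma,\sigma\rangle}$ for the characters, $\hat g(\gamma)$ for the Fourier coefficients, and $|\gamma|$ for the number of nonzero $\Sigma$-coordinates of $\gamma$. A function has *degree* at most $k$ if its coefficients with $|\gamma|>k$ vanish. At most $(nq)^j$ elements $\gamma\in\Sigma^n$ have $|\gamma|=j$.

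## 3. LINEAR PROGRAMS AND SMALL CONES

THEOREM 1. *Let $\mathcal S$ be a finite nonempty set of arrays on $n\ge2$ nodes, and let $N\ge(2nb)^{65}$. Suppose that a program on $N$ nodes has $s$ blocks of dimension at most $b$, and that its projection $Q$ covers $\mathcal S$. Then there is a symmetric program with at most*
$$(1+\log_2|\mathcal S|)\,bN(s+1)^2$$
*blocks whose projection $Q'$ satisfies $\mathcal S\subseteq Q'\subseteq Q^{[n]}$. Its cones are copies of $K_0,\dots,K_s$, so an LP yields an LP. Each new variable is fixed by all permutations that fix a certain set of $O(1+\log(s+1)/\log N)$ nodes.*

*Proof.* The argument has five steps.

1. Construct the symmetric program, and reduce the theorem to finding suitable weights on $\Omega$.
2. Find signed weights close to 1 that remove all high-degree terms exactly.
3. Find nonnegative weights that bound every block in terms of its mean.
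4. Partition $\Omega$ into subcubes on which the remaining terms are small.
5. Combine the two sets of weights.

Put $m=\lfloor N/n\rfloor\ge(2nb)^{64}$, and identify the sites with $nm$ of the $N$ nodes. Let $d$ be the least positive integer with $m^d\ge(s+1)b$.

**Step 1.** For a pointer $\varphi$ and a permutation $\pi$ of $[n]$, let $\psi_{\varphi,\pi}:[n]\to[N]$ send $u$ to the site selected by $\varphi$ in row $\pi^{-1}(u)$.

Let $\Phi$ be a set of pointers, to be chosen later. The new program has a block $\xi_{\varphi,i,\tau}\in K_i$ for each $\varphi\in\Phi$, each $0\le i\le s$, and each partial injection $\tau$ from $[n]$ to $[n]$ with at most $32d$ pairs. Write
$$y_i^{\varphi,\pi}=\sum_{\tau\subseteq\pi}\xi_{\varphi,i,\tau}.$$
We require that there be arrays $\eta^{\varphi,\pi}$ on $[N]$ such that
$$(\eta^{\varphi,\pi},y^{\varphi,\pi})\in L\ \text{ for all }\varphi,\pi,\qquad \sum_{\varphi,\pi}y_0^{\varphi,\pi}=1,\qquad x=\sum_{\varphi,\pi}\eta^{\varphi,\pi}\circ\psi_{\varphi,\pi}.\tag{1}$$
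After the $\eta$'s are eliminated, (1) defines an affine subspace in the variables $(x,\xi)$. It therefore needs no more equations than there are variables. The number of choices of $\tau$ is at most $(n^2+1)^{32d}\le m^d\le m(s+1)b$.

Fix $X\in\mathcal S$. Each $\sigma\in\Omega$ defines a map $[N]\to[n]$: a site whose value lies in $[n]$ is sent to that value, and all other nodes are sent to 1. Choose a corresponding blow-up $Y(\sigma)\in Q$ of $X$, and blocks $y(\sigma)$ that witness its membership in $Q$. Then
$$Y(\sigma)\circ\psi_{\varphi,\pi}=X\qquad\text{whenever }\sigma_\varphi=\pi.\tag{2}$$
Let $V_i$ be the space of functions on $\Omega$ spanned by the coordinates of $y_i(\sigma)$. Thus $\dim V_i\le b$, and $V_0$ consists of the constants.

Call $\varphi$ *good for $X$* if there is a function $\omega:\Omega\to\mathbb R$ such that the operator
$$(Tg)(z)=\mathbb E[\omega g\mid\sigma_\varphi=z],\qquad z\in\Sigma^n,$$
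has two properties.

(a) $T1$ is positive everywhere.

(b) For each $i$ there are numbers $\nu_{i,\tau}(\sigma)\ge0$, with $\tau$ ranging over the assignments to at most $32d$ coordinates of $z$, such that
$$(Tg)(z)=\sum_{\tau\subseteq z}\sum_\sigma\nu_{i,\tau}(\sigma)g(\sigma)\qquad\text{for all }g\in V_i\text{ and all }z.$$

CLAIM 1. *The new program is symmetric, and its projection $Q'$ lies in $Q^{[n]}$. If $\Phi$ contains a pointer that is good for $X$, then $X\in Q'$.*

*Proof.* A permutation $\alpha$ of the nodes acts by $x\mapsto x\circ\alpha^{-1}$, $\tau\mapsto\alpha\tau$ and $\pi\mapsto\alpha\pi$. This preserves (1), and it fixes $\xi_{\varphi,i,\tau}$ if it fixes every node in the image of $\tau$.

In a feasible solution each $y_i^{\varphi,\pi}$ lies in $K_i$. If $y_0^{\varphi,\pi}>0$, then $\eta^{\varphi,\pi}/y_0^{\varphi,\pi}\in Q$. If $y_0^{\varphi,\pi}=0$, then $\eta^{\varphi,\pi}$ is a recession direction of $Q$. Hence $x$ is a convex combination of points of $Q^{[n]}$ plus recession directions of $Q^{[n]}$, and so lies in $Q^{[n]}$.

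Now let $\varphi$ be good for $X$. Put $\xi_{\varphi,i,\tau}=\sum_\sigma\nu_{i,\tau}(\sigma)y_i(\sigma)\in K_i$ and $\eta^{\varphi,\pi}=(TY)(\pi)$, and set the variables of the other pointers to 0. By (b), $y^{\varphi,\pi}=(Ty)(\pi)$, so the first condition of (1) holds by linearity. By (2),
$$\eta^{\varphi,\pi}\circ\psi_{\varphi,\pi}=(T1)(\pi)\,X.$$
Dividing all the variables by $\sum_\pi(T1)(\pi)>0$ gives a feasible solution with $x=X$. ∎

We shall prove that for each $X$ at least half of all pointers are good. We can then repeatedly pick a pointer that is good for at least half of the remaining members of $\mathcal S$. This gives $|\Phi|\le1+\log_2|\mathcal S|$, and the theorem follows. If $d\ge n$, every pointer is good with $\omega=1$, so assume $d<n$.

**Step 2.** The next claim is the source of the exactness. Its dimension count is in the spirit of Razborov's rank method, as used in [Ra, PR].

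CLAIM 2. *Let $V$ be a space of functions on $\Omega$, and let $\kappa\ge1$ be an integer. For at least three quarters of the pointers $\varphi$ there is a function $\rho$ on $\Omega$ with*
$$\|\rho-1\|_2^2\le m^{-3\kappa/4}\dim V$$
*such that $\mathbb E[\rho g\mid\sigma_\varphi=z]$ has degree at most $\kappa$ for every $g\in V$.*

*Proof.* Let $\mathcal T$ be the set of $t\in\Sigma^{[n]\times[m]}$ with exactly one zero in each row. Let $\mathcal U$ be the set of those with at most one zero in each row and with no zero in more than $\kappa$ rows. A row can be filled in $m(q-1)^{m-1}$ ways with one zero, and in $(q-1)^m$ ways with none. Therefore
$$\frac{|\mathcal U|}{|\mathcal T|}=\sum_{j>\kappa}\binom nj\Big(\frac{q-1}m\Big)^j\le2m^{-3(\kappa+1)/4}.$$

Let $\Pi$ be the orthogonal projection onto the span of the functions $\chi_ug$ with $u\in\mathcal U$ and $g\in V$. The characters are orthonormal, so
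$$\sum_{t\in\mathcal T}\|\Pi\chi_t\|_2^2\le\operatorname{rank}\Pi\le|\mathcal U|\dim V.$$
The zeros of a uniform $t\in\mathcal T$ form a uniform pointer. By Markov's inequality, for three quarters of the pointers $\varphi$ some $t$ with its zeros at $\varphi$ satisfies
$$\|\Pi\chi_t\|_2^2\le8m^{-3(\kappa+1)/4}\dim V\le m^{-3\kappa/4}\dim V.$$

Put $\rho=1-\chi_t\,\Pi\chi_t$, so that $\|\rho-1\|_2=\|\Pi\chi_t\|_2$. If $\gamma$ is supported on the sites of $\varphi$ and $|\gamma|>\kappa$, then $t+\gamma\in\mathcal U$. Hence
$$\mathbb E[\rho g\chi_\gamma]=\langle\chi_t-\Pi\chi_t,\ \chi_{t+\gamma}\,g\rangle=0.\qquad∎$$

**Step 3.** The values of a block may be spread over arbitrarily many orders of magnitude. We handle this by a change of density, in the manner of Lewis [Le]. Recall Auerbach's lemma: a finite-dimensional normed space has a basis of unit vectors in which every coordinate of a vector is at most its norm in absolute value.

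CLAIM 3. *Let $U_1,\dots,U_l$ be nonzero spaces of functions on $\Omega$ whose dimensions sum to at most $M$. There is a function $\theta:\Omega\to[0,1]$ with $\mathbb E\theta\ge\frac12$ such that $\theta|g|\le2M\,\mathbb E[\theta|g|]$ pointwise, for every $g$ in any of the spaces.*

*Proof.* For a positive function $\theta$ put
$$S_\theta(\sigma)=\sum_h\ \max_{0\ne g\in U_h}\frac{|g(\sigma)|}{\mathbb E[\theta|g|]}.$$
If $(g_j)$ is an Auerbach basis of $U_h$ for the norm $\mathbb E[\theta|g|]$, the $h$th term is at most $\sum_j|g_j(\sigma)|$. Thus $\mathbb E[\theta S_\theta]\le M$.

Let $\theta_0=1$ and $\theta_{j+1}=(1+S_{\theta_j}/2M)^{-1}$. Decreasing $\theta$ increases $S_\theta$, so the sequence decreases pointwise. We have
$$1-\theta_{j+1}=\theta_{j+1}S_{\theta_j}/2M\le\theta_jS_{\theta_j}/2M.$$
Taking expectations gives $\mathbb E\theta_{j+1}\ge\frac12$. The equality also gives $\theta_{j+1}S_{\theta_j}\le2M$, and so $\theta_{j+1}|g|\le2M\,\mathbb E[\theta_j|g|]$. Take $\theta=\lim\theta_j$. ∎

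A *cube* is a subset of $\Omega$ obtained by fixing the values of at most $2d$ sites. There are at most $(nmq+1)^{2d}\le m^{4d}$ cubes. Apply Claim 3, with $M=m^{5d}$, to the nonzero spaces among $1_CV_i$, for all $i$ and all cubes $C$. Write $\|g\|_C=\mathbb E[\theta|g|\mid C]$. Then
$$\theta|g|\le m^{6d}\|g\|_C\quad\text{on }C,\qquad\text{for all }g\in V_i.\tag{3}$$

For each $i$ and $C$, fix an Auerbach basis of $\{\theta g|_C:g\in V_i\}$ for the norm $\mathbb E[\,|\cdot|\mid C]$. It has at most $b$ members. Each member $p$ has mean absolute value 1 on $C$ and satisfies $|p|\le m^{6d}$. None of these choices depends on a pointer.

**Step 4.** Put $\varepsilon=1/(16nqb)$ and $r=6d\ln m$. Let $\gamma\ne0$ be supported on the free sites of a cube $C$. Call $\gamma$ *heavy for $(i,C)$* if $|\hat p(\gamma)|>\varepsilon^{|\gamma|}$ for some member $p$ of the basis, with the coefficients taken on $C$.

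CLAIM 4. *At most $\Lambda^j$ of the $\gamma$ that are heavy for $(i,C)$ have $|\gamma|=j$, where $\Lambda=8bqr/\varepsilon^2$.*

*Proof.* Fix a basis function $p$. For each free site $u$ choose a nonzero $c_u\in\Sigma$ uniformly and independently. Let $h$ be the sum of the terms $\hat p(\gamma)\chi_\gamma$ with $|\gamma|=j$ and $\gamma_u\in\{0,c_u\}$ for all $u$. This is a polynomial of degree $j$ in independent signs. The Hölder and hypercontractive inequalities [O, Chapter 9] give
$$\|h\|_2^2=\mathbb E[ph]\le\|p\|_{r/(r-1)}\|h\|_r\le(m^{6d})^{1/r}(r-1)^{j/2}\|h\|_2.$$
So $\|h\|_2^2\le e^2r^j$.

Each $\gamma$ with $|\gamma|=j$ occurs in $h$ with probability $(q-1)^{-j}$. Hence $\sum_{|\gamma|=j}\hat p(\gamma)^2\le(8qr)^j$. The number of heavy $\gamma$ is therefore at most $b(8qr)^j\varepsilon^{-2j}\le\Lambda^j$. ∎

Since $d<n$ and $q<2n$, we have
$$2q\Lambda\le2^{19}n^7b^3\ln m\le m^{1/2}.\tag{4}$$

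Given a pointer $\varphi$, grow a tree for each $i$, starting from the cube $\Omega$. At a cube $C$, look for a $\gamma$ that is heavy for $(i,C)$ and supported on sites of $\varphi$. If there is none, $C$ is a leaf. Otherwise split $C$ according to all the values on the support of one such $\gamma$. The tree *fails* if some split brings the number of fixed sites above $2d$.

CLAIM 5. *For at least three quarters of the pointers, no tree fails and the tree for $i=0$ consists of its root alone.*

*Proof.* A failing branch is a sequence of heavy $\gamma$'s with disjoint supports, together with values on these supports. Each $\gamma$ is heavy for the cube determined by its predecessors. For a given $i$, the set of all such sequences is defined without reference to $\varphi$.

There are at most $2^t$ ways to write $t$ as an ordered sum of support sizes. By Claim 4, at most $(2q\Lambda)^t$ of the sequences use $t$ sites in all. A random pointer selects $t$ given sites with probability at most $m^{-t}$. By (4), the probability that some tree fails is at most
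$$(s+1)\sum_{t>2d}m^{-t/2}\le2m^{-1/2}.$$
The root for $i=0$ is split with probability at most $\sum_{j\ge1}(\Lambda/m)^j\le2m^{-1/2}$. ∎

**Step 5.** Apply Claim 2 with $\kappa=30d$ to $V=\theta(V_0+\dots+V_s)$, whose dimension is at most $m^d$. At least half of the pointers satisfy the conclusions of both Claim 2 and Claim 5. We show that such a pointer is good, with $\omega=\rho\theta$. The passage from rapidly decaying Fourier coefficients to nonnegative local terms follows [KMR].

Let $C$ be a leaf of the tree for $i$. It fixes only sites of $\varphi$, so we may also regard it as a subset of $\Sigma^n$. For $g\in V_i$ and $\gamma$ supported on the free coordinates of $z$, put
$$\mu(g)=\mathbb E[\theta g\mid C],\qquad\ell_\gamma(g)=\mathbb E[\rho\theta g\chi_\gamma\mid C].$$
The function $Tg$ has degree at most $30d$, and so does its restriction to $C$. Hence
$$(Tg)(z)=\sum_{|\gamma|\le30d}\ell_\gamma(g)\chi_\gamma(z)\qquad\text{for }z\in C.$$

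We have $\|\rho-1\|_2\le m^{-43d/4}$, and $C$ has measure at least $q^{-2d}\ge m^{-d}$. By (3), replacing $\rho$ by 1 changes $\ell_\gamma(g)$ by at most
$$m^{6d+d-43d/4}\|g\|_C=m^{-30d/8}\|g\|_C\le\varepsilon^{30d}\|g\|_C,$$
where we used $\varepsilon\ge m^{-1/8}$. In particular $|\ell_0(g)-\mu(g)|\le\varepsilon\|g\|_C$.

For $1\le|\gamma|\le30d$, expand $\theta g$ in the Auerbach basis. Since $\gamma$ is not heavy,
$$|\ell_\gamma(g)|\le c_\gamma\|g\|_C,\qquad\text{where }c_\gamma=2b\varepsilon^{|\gamma|}.$$
The sum $c$ of these $c_\gamma$ is at most $2b\sum_{j\ge1}(16b)^{-j}\le2/15$. On $C$ we now write
$$(Tg)(z)=(\ell_0-c\mu)(g)+\sum_{1\le|\gamma|\le30d}\big(c_\gamma\mu+\chi_\gamma(z)\ell_\gamma\big)(g).\tag{5}$$

If $g\ge0$, then $\|g\|_C=\mu(g)$. So the functionals $\ell_0-c\mu$ and $c_\gamma\mu\pm\ell_\gamma$ are nonnegative on the nonnegative members of $V_i$. By Farkas' lemma, each of them has the form $g\mapsto\sum_\sigma\nu(\sigma)g(\sigma)$ on $V_i$, with $\nu\ge0$. Membership in $C$ and the sign $\chi_\gamma(z)$ together depend on at most $32d$ coordinates of $z$. Summing over the leaves gives (b).

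For $i=0$ the only leaf is $\Omega$, and (5) gives $T1\ge(1-\varepsilon-c)\,\mathbb E\theta>0$. This is (a), and Theorem 1 is proved. ∎

A guarantee for a relaxation can be described by the sets $\mathcal F_n$ of inequalities that it must imply. Call $(\mathcal F_n)$ *closed under embeddings* if every copy $f(x\circ\psi)\ge0$ of a member of $\mathcal F_n$, with $\psi:[n]\to[N]$ injective, belongs to $\mathcal F_N$. For the examples of Section 2, this holds for exact optimization and for approximation within a fixed ratio, over any class of objectives closed under renaming nodes and adding isolated nodes.

COROLLARY 1. *Let $(\mathcal S_n)$ be closed under blow-ups, with $1\le|\mathcal S_n|\le2^{\mathrm{poly}(n)}$, and let $(\mathcal F_n)$ be closed under embeddings. Suppose that for every $n$ some LP with $s(n)\ge1$ inequalities contains $\mathcal S_n$ in its projection and implies $\mathcal F_n$. Then so does a symmetric LP with $\mathrm{poly}(n)\cdot s((2n)^{65})^2$ inequalities.*

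Thus polynomial size, quasi-polynomial size and size $2^{n^{o(1)}}$ are all preserved. Closure under deleting nodes alone would not suffice. The matchings with at most $\ell$ edges have that property, and by [KPT] no bound with exponents independent of $\ell$ holds for them.

## 4. SEMIDEFINITE PROGRAMS

Theorem 1 applies to an SDP whose diagonal blocks have order at most a small power of $N$. For one large block the count in Step 4 breaks down. We replace Steps 3–5 by a different argument, which leaves a small error.

THEOREM 2. *Let $\mathcal S$ be a finite nonempty set of arrays on $n\ge2$ nodes, let $N\ge(2n)^{65}$, and let $0<\delta<1$. Suppose that an SDP of order $s$ on $N$ nodes has a projection $Q$ that covers $\mathcal S$, by blow-ups with entries in $[0,1]$. Then there is a symmetric SDP of order at most*
$$(1+\log_2|\mathcal S|)\,N(s+1)^2/\sqrt\delta$$
*whose projection lies in $Q^{[n]}$ and contains, for each $X\in\mathcal S$, a point within $\delta$ of $X$ in every entry.*

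If we then allow each entry to move by $\delta$, we get a symmetric relaxation of $\mathcal S$. It satisfies every inequality $c\cdot x\ge\beta$ that is valid for $Q^{[n]}$, up to an error $\delta\|c\|_1$.

We first need a square root that has almost low degree. Approximations of this kind are central in [LRS, KL, PP]. Our proof chooses the pointer one row at a time. It uses entropy to find an uninformative site, as in [CLRS] and in Nayak's bound for quantum random access codes [N]. In this section $\|\cdot\|$ is the Frobenius norm.

LEMMA 1. *Let $A$ map $\Omega$ to psd matrices of order at most $b$, with $\operatorname{tr}A\le b\le m^n$. For at least three quarters of the pointers $\varphi$ there is a matrix function $F$ on $\Sigma^n$ with*
$$F(z)F(z)^{\mathsf T}=\mathbb E[A\mid\sigma_\varphi=z],\qquad\sum_\gamma m^{|\gamma|/2}\|\hat F(\gamma)\|^2\le16b.$$

*Proof.* Consider first a single row. Let $W$ be a psd function of order at most $D$ on $\Sigma^m$, with $\operatorname{tr}W\le B$. Put $\bar W=\mathbb EW$ and $W_j=\mathbb E[W\mid\sigma_j]$. We claim that
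$$\sum_{j=1}^m\mathbb E\|W_j^{1/2}-\bar W^{1/2}\|^2\le(\operatorname{tr}\bar W)\ln(BD)+1.\tag{6}$$

The relative entropy $H(P,R)=\operatorname{tr}(P\ln P-P\ln R-P+R)$ is jointly convex [Li]. It is at least $\|P^{1/2}-R^{1/2}\|^2$. To see this, expand both quantities in the eigenbases of $P$ and $R$, and use $u\ln(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$.

Let $M_j=\mathbb E[W\mid\sigma_1,\dots,\sigma_j]$. Averaging over $\sigma_1,\dots,\sigma_{j-1}$ and using convexity gives $\mathbb EH(W_j,\bar W)\le\mathbb EH(M_j,M_{j-1})$. The right-hand sides telescope to
$$\mathbb E\operatorname{tr}(W\ln W)-\operatorname{tr}(\bar W\ln\bar W)\le w\ln B+w\ln(D/w),\qquad w=\operatorname{tr}\bar W.$$
Since $-w\ln w\le1$, this proves (6).

Put $\lambda=m^{1/2}$. Suppose that $\varphi_1,\dots,\varphi_t$ have been chosen. Let $z_1,\dots,z_t$ be the values at these sites, and let $\sigma_{>t}$ denote the later rows. Let $R_t(z)$ be the row of matrix blocks $\lambda^{-|\gamma|/2}\chi_\gamma(z)I$, indexed by $\gamma\in\Sigma^t$. We construct matrices $G_t(\sigma_{>t})$ such that
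$$R_tG_tG_t^{\mathsf T}R_t^{\mathsf T}=\mathbb E[A\mid z_1,\dots,z_t,\sigma_{>t}],\qquad\|G_t\|^2\le\lambda^tb.\tag{7}$$

Start with $G_0=A^{1/2}$. Choose $\varphi_{t+1}$ uniformly, and for $v\in\Sigma$ put
$$S(v)=\mathbb E[G_tG_t^{\mathsf T}\mid z_{t+1}=v,\ \sigma_{>t+1}]^{1/2}.$$
Form $G_{t+1}$ by stacking the Fourier coefficient $\hat S(0)$ and the matrices $\lambda^{1/2}\hat S(\beta)$, $\beta\ne0$. Then $R_{t+1}G_{t+1}=R_tS(z_{t+1})$ and $\|G_{t+1}\|^2\le\lambda\,\mathbb E_v\|S(v)\|^2$. So (7) holds for $t+1$.

Let $w_t=\mathbb E\|G_t\|^2$, with the expectation over $\sigma_{>t}$. By Parseval's identity,
$$w_{t+1}=w_t+(\lambda-1)\,\mathbb E\|S(v)-\hat S(0)\|^2.$$
The last expectation can only increase if $\hat S(0)$ is replaced by another matrix that does not depend on $v$. For each fixed $\sigma_{>t+1}$, apply (6) to $G_tG_t^{\mathsf T}$ as a function of row $t+1$, with $B=b\lambda^n$ and $D=bq^n$. Since $\ln(BD)\le3n\ln m$, averaging over $\varphi_{t+1}$ gives
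$$\mathbb E_{\varphi_{t+1}}[w_{t+1}+1]\le(w_t+1)\Big(1+\frac{3n\lambda\ln m}m\Big)\le(w_t+1)\Big(1+\frac1{2n}\Big).$$
Thus $\mathbb E_\varphi w_n\le e^{1/2}(b+1)\le4b$, and $w_n\le16b$ for three quarters of the pointers. Take $F=R_nG_n$, for which $\sum_\gamma\lambda^{|\gamma|}\|\hat F(\gamma)\|^2=w_n$. ∎

*Proof of Theorem 2.* Put $m=\lfloor N/n\rfloor$ and $b=s+1$. Treat $y$ as one psd matrix of order $b$, with $y_0$ as its corner entry. Let $k$ be the least integer with $m^{k/8}\ge4b^2/\delta$.

For each $\varphi\in\Phi$ take a psd variable $\Xi_\varphi$. It is made of $b\times b$ submatrices $\Xi_\varphi[\tau,\tau']$, where $\tau$ and $\tau'$ are partial injections with at most $2k$ pairs. Its order is at most
$$b(n^2+1)^{2k}\le b\,m^{k/16}\le2m^{1/16}b^2/\sqrt\delta\le Nb^2/\sqrt\delta.$$
Put $y^{\varphi,\pi}=\sum_{\tau,\tau'\subseteq\pi}\Xi_\varphi[\tau,\tau']$, which is psd, and impose (1). As in Claim 1, the program is symmetric and its projection lies in $Q^{[n]}$.

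Call a matrix function on $\Sigma^n$ *representable* if it is a sum of functions $GG^{\mathsf T}$ with $G$ of degree at most $2k$. Such a $G$ can be written as $G(z)=\sum_{\tau\subseteq z}G_\tau$ with $|\tau|\le2k$. Taking $\Xi_\varphi[\tau,\tau']=G_\tau G_{\tau'}^{\mathsf T}$ and summing, we see that the values of a representable function on the permutations are a possible choice of the $y^{\varphi,\pi}$.

Fix $X$, and choose $Y(\sigma)$ and $y(\sigma)$ as in Step 1. Take a convex combination $(\bar Y,\bar y)$ of these pairs that maximizes the determinant of $\bar y$ on the sum of the ranges of the $y(\sigma)$. Write $\bar y=PP^{\mathsf T}$ with $P$ of full column rank, and write $y(\sigma)=PA(\sigma)P^{\mathsf T}$. The derivative of the log-determinant towards $y(\sigma)$ is nonpositive, which gives $\operatorname{tr}A(\sigma)\le b$.

We show that for half of the pointers there is a $\rho$ such that $Tg=\mathbb E[\rho g\mid\sigma_\varphi=z]$ satisfies
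$$T1\ge\tfrac12,\qquad TA+\tfrac\delta2I\ \text{ is representable}.\tag{8}$$
If $k\ge n$, this holds with $\rho=1$. Otherwise $b\le m^n$. Take a pointer that satisfies Lemma 1, and also Claim 2 for $\kappa=2k$ and the span of the entries of $y$. Then $\|\rho-1\|_2\le bm^{-3k/4}$.

The functions $T1$ and $TA$ have degree at most $2k$, and at most $(nq)^{2k}\le m^{k/16}$ characters have $|\gamma|\le2k$. Hence $|T1-1|\le bm^{-k/2}\le\frac12$. Likewise, since $\|A\|\le b$, the coefficients of $TA$ and $FF^{\mathsf T}$ with $|\gamma|\le2k$ differ by at most $b^2m^{-k/2}$ in total norm.

Let $F'$ be the part of $F$ of degree at most $k$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\sum_\gamma\|\hat F(\gamma)\|\le\sqrt{32b},\qquad\sum_{|\gamma|>k}\|\hat F(\gamma)\|\le\sqrt{32b}\;m^{-(k+1)/8}.$$
So the coefficients of $FF^{\mathsf T}-F'F'^{\mathsf T}$ have total norm at most $64b\,m^{-(k+1)/8}\le bm^{-k/8}$.

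It follows that $Z=TA-F'F'^{\mathsf T}$ has degree at most $2k$ and $\sum_\gamma\|\hat Z(\gamma)\|\le2b^2m^{-k/8}\le\delta/2$. Each function $\|\hat Z(\gamma)\|I+\chi_\gamma\hat Z(\gamma)$ is psd and depends on at most $2k$ coordinates. Its square root has degree at most $2k$, so it is representable. Adding these functions, $F'F'^{\mathsf T}$ and a nonnegative multiple of $I$ proves (8).

Conjugating by $P$, we may therefore take
$$y^{\varphi,\pi}=(Ty)(\pi)+\tfrac\delta2\bar y,\qquad\eta^{\varphi,\pi}=(TY)(\pi)+\tfrac\delta2\bar Y.$$
After normalization, (2) shows that $x$ is a convex combination of $X$ and of the arrays $\bar Y\circ\psi_{\varphi,\pi}$. The latter have total weight at most $\delta$, because $T1\ge\frac12$. All entries lie in $[0,1]$, so $x$ is within $\delta$ of $X$. Finally, choose $\Phi$ greedily as before. ∎

## 5. FINITE DOMAINS AND THE TRAVELING SALESMAN PROBLEM

A *conical $k$-junta* is a sum of nonnegative functions, each of which depends on at most $k$ coordinates. These are the certificates of nonnegativity in the Sherali–Adams hierarchy [CLRS].

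COROLLARY 2. *Let $H$ be an array on a domain $\mathbb Z_h$, $h\ge2$, and let $N\ge(2nhb)^{65}$. Suppose that a program with $s$ blocks of dimension at most $b$ has a projection $Q$ containing $H\circ\sigma$ for all $\sigma:[N]\to\mathbb Z_h$. If an affine inequality $f\ge0$ holds on $Q^{[n]}$, then $v\mapsto f(H\circ v)$ is a conical $k$-junta on $\mathbb Z_h^n$, with $k=O(1+\log(s+1)/\log N)$.*

For the Boolean domain and LP's, a statement of this kind is proved in [KMR] with an additive error of $1/n$ (see also [GLMWZ]).

*Proof.* Use the $nh$ nodes $[n]\times\mathbb Z_h$, and let $X$ be $H$ composed with the second coordinate. Let $f$ read only the nodes $(u,0)$. Carry out the proof of Theorem 1 for $X$, with $nh$ in place of $n$, and take a good pointer $\varphi$.

Replace each $K_i$ by the cone generated by the finitely many vectors $y_i(\sigma)$. This makes the program polyhedral and can only shrink $Q$. By Farkas' lemma, for each permutation $\pi$ there are nonnegative functions $g_{\pi,i}\in V_i$ with
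$$f(Y(\sigma)\circ\psi_{\varphi,\pi})=\sum_ig_{\pi,i}(\sigma).$$
If $\sigma_\varphi=\alpha\pi$ for a permutation $\alpha$, the left-hand side equals $f(X\circ\alpha)$. Apply $T$ at the point $\alpha\pi$ and sum over $\pi$:
$$f(X\circ\alpha)\sum_\pi(T1)(\alpha\pi)=\sum_{\pi,i}(Tg_{\pi,i})(\alpha\pi).$$
The sum on the left is a positive number that does not depend on $\alpha$. By (b), the right-hand side is a conical $32d$-junta in the values of $\alpha$.

Now substitute $\alpha(u,j)=(u,j+v_u)$, a device used for symmetric LP's in [CLRS]. Then $f(X\circ\alpha)=f(H\circ v)$, and each value of $\alpha$ depends on one coordinate of $v$. ∎

Our last application depends on the absence of error. The *support* of a solution to a TSP relaxation is the graph of edges with positive value. Yannakakis [Y, Corollary 2] showed the following for $n$ divisible by 6. If the projection of a symmetric LP contains the TSP polytope on $n$ cities, and every feasible solution has Hamiltonian support, then the LP has $2^{\Omega(n)}$ variables and constraints. His argument places no condition on the coefficients.

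Lower bounds of this type without symmetry are asked for in [OP, H]. Sheshadri [Sh] proves related bounds in which the bit length of the coefficients is counted.

COROLLARY 3. *There is a constant $c>0$ such that the following holds for all large $M$. Every LP with at most $2^{M^c}$ inequalities whose projection contains the TSP polytope on $M$ cities has a feasible solution with non-Hamiltonian support.*

*Proof.* Suppose that an LP with $s$ inequalities contains the TSP polytope and has only Hamiltonian supports. Add the bounds $0\le x_e\le1$. Let $n$ be divisible by 6, and put $N=(2n)^{65}$. For $\sigma:[N]\to\mathbb Z_n$ and $u\ne v$, define the bits
$$\mathrm{adj}(u,v)=[\sigma_u-\sigma_v=\pm1],\qquad\mathrm{eq}(u,v)=[\sigma_u=\sigma_v],$$
and let both be 0 on the diagonal.

A 3-CNF formula of size $\mathrm{poly}(n)$, with auxiliary variables, expresses that these bits come from some $\sigma$. The standard reduction to the Hamilton circuit problem (see [FMPTW]) gives a graph $\Gamma$ of polynomial size with one designated edge per variable. The patterns that the Hamilton circuits of $\Gamma$ leave on these edges are exactly the satisfying assignments. Take $n=M^{\Omega(1)}$, and subdivide a forced edge so that $\Gamma$ has $M$ nodes.

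Set $x_e=0$ outside $\Gamma$, and project onto the edges designated for adj and eq. The result is a polytope $Q$ of arrays on $[N]$. It covers the set $\mathcal S$ of tours on $n$ nodes, each taken with $\mathrm{eq}=0$. For a non-Hamiltonian graph $G$ on $[n]$, put
$$f_G=\sum_{uv\notin G}\mathrm{adj}(u,v)+\sum_{u\ne v}\mathrm{eq}(u,v).$$

Suppose that $f_G(x\circ\psi)=0$ for some $x\in Q$ and some injection $\psi$. The support of the underlying feasible solution contains a Hamilton circuit of $\Gamma$, and this circuit encodes some $\sigma$. The eq terms vanish, so $\sigma\psi$ is a bijection onto $\mathbb Z_n$. The adj terms vanish, so its cyclic order is a Hamilton circuit of $G$. This is a contradiction.

By compactness there is an $\epsilon>0$ such that $f_G\ge\epsilon$ on $Q^{[n]}$ for every non-Hamiltonian $G$. We have no lower bound on $\epsilon$, and Theorem 1 needs none. It gives a symmetric LP of size $\mathrm{poly}(n)(s+1)^2$ that contains $\mathcal S$ and implies all these inequalities, as well as nonnegativity.

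Add the equations $\mathrm{eq}=0$. A feasible solution with non-Hamiltonian support $G$ would now have $f_G=0$, so there is none. The symmetric lower bound gives $s\ge2^{\Omega(n)}$. ∎

## 6. OPEN PROBLEMS

(1) Does Theorem 2 hold with no error, and with a size bound polynomial in $N$, $s$ and $\log|\mathcal S|$?

(2) Is there a symmetrization theorem for sparse structures? It would have to exclude the example of [KPT], but it might still cover perfect matchings.

(3) We made no effort to reduce the exponent 65. Can $N$ be taken nearly linear in $n$?
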